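# An Elementary Proof of the Duality Theorem for TCP and Queue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Low's duality model of congestion control, each source algorithm determines a nonincreasing marginal utility. An equilibrium then solves the utility maximization problem and its dual if and only if, at that equilibrium, no link is overloaded and every link with a positive congestion measure is full. We give a short, self-contained proof of this theorem. It evaluates one identity for the duality gap at two points: the equilibrium and the maximizer of a logarithmic barrier function. It needs only one-variable calculus and the fact that a continuous function on a compact set has a maximum. Utilities may be linear or unbounded below, and rates may be zero.

## I. Introduction

A congestion control protocol couples two feedback rules. Under TCP, a source sets its rate from the total congestion measure on its path. Under active queue management (AQM), a link sets its congestion measure from its load. Low [7] showed that the equilibria of such a system are explained by the utility maximization problem of Kelly, Maulloo and Tan [6]. His main theorem assumes that a source's equilibrium congestion measure is a nonincreasing function of its rate. It states that an equilibrium is primal and dual optimal exactly when it is feasible and satisfies complementary slackness. In this paper we give a simpler proof.

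The proof in [7] quotes a characterization of primal-dual optimal pairs [1, Proposition 5.1.5] and verifies one of its conditions by the Karush-Kuhn-Tucker (KKT) criterion. The later treatments that we know, e.g., [8], [11], also draw on general convex programming. The difficulty lies in the quoted theory. To deduce complementary slackness from optimality one must know that there is no duality gap, and this is usually obtained from a separation theorem or Farkas' lemma.

Our argument is as follows (Sections II and III). When every source responds optimally to its congestion measure, the duality gap equals the spare capacity of the links weighted by their measures. An equilibrium has this property. So does an auxiliary operating point, found by one maximization, at which each link contributes exactly $\varepsilon$ to the gap. An optimal equilibrium cannot have a larger gap than this point, so its gap is zero.

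The ingredients are classical. The sufficiency argument is the usual Lagrangian one [3]. The logarithmic barrier goes back to Frisch [5] and to Fiacco and McCormick [4], and the formula for the gap at its optimum is in [2, Section 11.2.2]. In congestion control, utility minus link costs is maximized in [6], and a barrier is used algorithmically in [13]. The closest proofs are those of Terlaky [12] and of Mehlhorn and Saxena [10], who derive linear programming duality from interior point methods, using an auxiliary linear program and an analysis of Newton steps. Our contribution is to reduce Low's theorem to this idea in a form that needs neither: the feasible set is compact, small rates are strictly feasible, and the rates can be varied one at a time.

In Section IV we show by example why the hypotheses are read as they are, and why the theorem cannot be proved without establishing a duality result. Section V concludes.

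## II. Duality model of TCP/AQM

We use the model of [7]. A finite set $L$ of links, with capacities $c_l>0$, serves a finite set $S$ of sources. (Zero capacities are treated in Remark 2.) Each source uses at least one link. Let $R_{ls}=1$ if source $s$ uses link $l$, and $R_{ls}=0$ otherwise. For rates $x\ge0$ and congestion measures $p\ge0$, write

$$y=Rx \quad\text{and}\quad q=R^Tp$$

for the link loads and the path congestion measures. The system evolves by

$$x_s(t+1)=F_s(x_s(t),q_s(t)) \tag{1}$$
$$p_l(t+1)=G_l(y_l(t),p_l(t),v_l(t)) \tag{2}$$
$$v_l(t+1)=H_l(y_l(t),p_l(t),v_l(t)) \tag{3}$$

where $v_l$ is the internal state of link $l$. An *equilibrium* $(x^*,p^*)$ is a fixed point of (1)–(3), with $v^*$ left out of the notation.

As in [7], the equation $F_s(x_s,q_s)=x_s$ is taken to determine $q_s=f_s(x_s)\in[0,\infty)$ for each $x_s>0$, and

$$f_s(0)=\inf\{q_s\ge0 \mid F_s(0,q_s)=0\}\in[0,\infty]. \tag{4}$$

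The assumptions are:

C1: $F_s$ and $G_l$ are nonnegative, and an equilibrium exists.

C2: $F_s$ is continuously differentiable with $\partial F_s/\partial q_s\neq0$ where $x_s,q_s>0$, and $f_s$ is nonincreasing on $[0,\infty)$.

C3: At the equilibrium, $y_l^*\le c_l$ for every link, and $y_l^*=c_l$ whenever $p_l^*>0$.

C4: Every $f_s$ is strictly decreasing.

We have made two points explicit, both as they are used in the proof in [7]. First, C3 refers to the equilibrium under study. If the link algorithms satisfy it at all their fixed points, as it is worded in [7], then it holds at every equilibrium. Second, monotonicity in C2 includes the endpoint $0$. Example 1 shows that the theorem is false under the other reading of either point.

The utilities, with an arbitrary choice of additive constant, are

$$U_s(x_s)=\int_1^{x_s}f_s(u)\,du, \qquad U(x)=\sum_sU_s(x_s). \tag{5}$$

Each $U_s$ is a continuous map from $[0,\infty)$ to $[-\infty,\infty)$ and is finite except possibly at $0$. Call $x$ *feasible* if $x\ge0$ and $Rx\le c$. The primal and dual problems are

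$$\max_{x\text{ feasible}}\ U(x) \tag{6}$$

$$\min_{p\ge0}\ D(p), \qquad D(p):=\sum_s\sup_{w\ge0}\big(U_s(w)-q_sw\big)+p^Tc. \tag{7}$$

Putting $w=x_s$ in (7) gives, for feasible $x$ and $p\ge0$,

$$D(p)\ \ge\ U(x)+p^T(c-Rx)\ \ge\ U(x). \tag{8}$$

## III. Equilibrium and optimality

Throughout this section, C1 and C2 hold.

### *A. Balanced pairs*

Call a pair $(x,p)\ge0$ *balanced* if, for every source $s$,

$$f_s(u)\ge q_s \ \text{ for } 0<u<x_s, \qquad f_s(u)\le q_s \ \text{ for } u>x_s. \tag{9}$$

Every equilibrium is balanced. Indeed, $f_s(x_s^*)=q_s^*$ if $x_s^*>0$, and $f_s(0)\le q_s^*$ by (4) if $x_s^*=0$. In both cases (9) follows because $f_s$ is nonincreasing.

*Lemma 1:* If $(x,p)$ is balanced, then $U(x)$ is finite and

$$D(p)-U(x)=p^T(c-Rx). \tag{10}$$

**Proof.** $U_s(x_s)$ is finite even when $x_s=0$, since then $0\le f_s\le q_s$ on $(0,\infty)$. By (9), for all $w\ge0$,

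$$\big(U_s(w)-q_sw\big)-\big(U_s(x_s)-q_sx_s\big)=\int_{x_s}^{w}\big(f_s(u)-q_s\big)\,du\ \le\ 0.$$

So each supremum in (7) is attained at $x_s$, and $D(p)=U(x)-p^TRx+p^Tc$. ■

*Lemma 2:* For every $\varepsilon>0$ there is a balanced pair $(x,p)$ with $x$ feasible and $p_l(c_l-y_l)=\varepsilon$ at every link.

**Proof.** The function $e^{U(x)/\varepsilon}\prod_l(c_l-y_l)$, with $e^{-\infty}=0$, is continuous on the compact feasible set. It is positive when all rates are small and positive. Hence it has a maximizer $x$, at which $U(x)$ is finite and $y_l<c_l$ for all $l$. Set $p_l=\varepsilon/(c_l-y_l)$.

Taking logarithms, $x$ maximizes

$$U(x)+\varepsilon\sum_l\log(c_l-y_l).$$

As a function of $x_s$, the first term has one-sided derivatives $f_s(x_s\pm)$, the one-sided limits of $f_s$. The second term has derivative $-q_s$. No link is full, so $x_s$ can be raised slightly, and hence $f_s(x_s+)\le q_s$. If $x_s>0$ it can also be lowered, and hence $f_s(x_s-)\ge q_s$. Since $f_s$ is nonincreasing, (9) follows. ■

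### *B. Main theorem*

*Theorem 3* ([7, Theorem 1]): Under C1 and C2, let $(x^*,p^*)$ be an equilibrium of (1)–(3). Then $x^*$ solves (6) and $p^*$ solves (7) if and only if C3 holds at this equilibrium. If C4 also holds, the $U_s$ are strictly concave and (6) has a unique solution.

**Proof.** Suppose C3 holds. Then $x^*$ is feasible, and $D(p^*)=U(x^*)$ by (10). By (8), for all feasible $x$ and all $p\ge0$,

$$U(x)\ \le\ D(p^*)\ =\ U(x^*)\ \le\ D(p).$$

So $x^*$ and $p^*$ are optimal.

Conversely, suppose they are optimal. Then $y^*\le c$. Take $(x,p)$ from Lemma 2 and apply (10) to both pairs:

$$\sum_lp_l^*(c_l-y_l^*)\ =\ D(p^*)-U(x^*)\ \le\ D(p)-U(x)\ =\ \varepsilon|L|.$$

The terms on the left are nonnegative and $\varepsilon>0$ is arbitrary, so each term is zero. This is C3.

Finally, under C4, $U_s$ is the integral of a strictly decreasing function and so is strictly concave. The continuous function $e^{U}$ attains a positive maximum on the feasible set, so (6) has a solution of finite value. There is only one, since the midpoint of two would be feasible and strictly better. ■

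**Remarks:**

1. The proof uses the dynamics only to see that equilibria are balanced. It never differentiates $F_s$. It therefore holds for any nonincreasing functions $f_s:(0,\infty)\to[0,\infty)$, with "equilibrium" replaced by "balanced pair". This includes the Vegas model of [9], where $f_s(u)$ is a positive constant divided by $u$, and where $F_s$ is discontinuous and so violates C2.

2. The equivalence also holds if some capacities are zero. Lemma 1 and sufficiency are unaffected. For necessity, $x^*$ is feasible, so every source crossing a link of zero capacity has $x_s^*=0$, and thus $f_s\le q_s^*$ on $(0,\infty)$. Remove these links and sources and apply Lemma 2. Then restore them with $x_s=0$ and $p_l=\max_{s\in S} q_s^*$. The resulting pair is balanced and feasible, with $p^T(c-Rx)\le\varepsilon|L|$, which is all that the proof needs. Under C4, an optimal $x^*$ is still the only solution of (6), because $U(x^*)$ is finite.

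3. Lemma 2 has a network interpretation. Give each link one extra source that uses only that link and has utility $\varepsilon\log(\cdot)$, as a Vegas source does. This source takes the spare capacity $c_l-y_l$, and its marginal utility is $p_l$. The congestion measure can thus be read off from a rate, with no need for a multiplier theorem.

## IV. Examples

Both examples use the source algorithm

$$F_s(x_s,q_s)=\frac{2x_s}{1+q_s}+\big([1-q_s]^+\big)^2, \tag{11}$$

where $[a]^+=\max\{a,0\}$. It is continuously differentiable, with $\partial F_s/\partial q_s<0$ for $x_s>0$. A positive rate is fixed exactly when $q_s=1$, and the zero rate exactly when $q_s\ge1$. Hence $f_s\equiv1$, C2 holds, and $U_s(x_s)=x_s$ up to a constant. Call a link *frozen* if $G_l=p_l$ and $H_l=v_l$.

**Example 1: Reading the hypotheses**

Let one source (11) use one frozen link of capacity $1$. The equilibrium $(x^*,p^*)=(1,1)$ is primal and dual optimal. Yet the link equations also have fixed points with $y_l=2$. So optimality implies C3 only at the given equilibrium, and not at every fixed point of the link algorithm.

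Now drop the second term of (11) and let $G_l=[p_l+y_l-1]^+$. Then $f_s=1$ on $(0,\infty)$, but $f_s(0)=0$. The pair $(0,0)$ is an equilibrium that satisfies C3 and is not optimal. So monotonicity is needed at $0$ as well. ■

**Example 2: Packing and covering**

Take any routing matrix and positive capacities, with sources (11) and frozen links. Up to a common constant, (6) and (7) are the linear programs

$$\max\Big\{\sum_sx_s \ \Big|\ x\ge0,\ Rx\le c\Big\}, \qquad \min\big\{p^Tc \mid p\ge0,\ q_s\ge1 \text{ for all } s\big\}.$$

Let $p^*$ solve the second; a solution exists because $c>0$. Delete the sources with $q_s^*>1$. Then $p^*$ remains optimal, for otherwise a small step toward a cheaper solution of the reduced problem would improve it in the original one.

Let $x^*$ solve the first problem for the remaining sources. All of them have $q_s^*=1$, so $(x^*,p^*)$ is an equilibrium. Theorem 3 gives

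$$p^{*T}c=p^{*T}Rx^*=\sum_sx_s^*.$$

Extended by zeros, $x^*$ is feasible for the original network. By (8), the two original programs have the same value.

Thus the "only if" half of the theorem contains the duality theorem for fractional packing and covering. Any proof must either establish that result or import it. Here the work is done by Lemma 2. ■

## V. Conclusions

We have proved Low's theorem from the sign of an integral (Lemma 1) and the first-order condition at one maximum (Lemma 2). Separation, Farkas' lemma, strong duality and the KKT theorem are not used, and strict monotonicity enters only in the last claim of the theorem. A proof that quotes these general results can be equally short on the page. The saving is that none of them has to be proved first, and in this sense the proof is the simplest that we know.

Like the original, the theorem concerns equilibria only, and it requires each source to react to the sum of the congestion measures on its path. It does not show that (1)–(3) converge.
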